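# A critical separation for mode collapse in variational inference with normalizing flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Normalizing flows trained on the reverse Kullback–Leibler divergence lose modes that they can represent, even when training starts from a good fit. We show that stochastic gradient descent (SGD) has a collapse threshold of its own, for any architecture whose Gaussian base has a trainable mean. The threshold comes from a sharp inequality. If a flow has mass on both sides of a barrier of height $H$, its error times the second moment of its reparametrization gradient is at least of order $H^3$, unless its Jacobian is exponentially large. Once $H^3$ exceeds the ratio of batch size $B$ to step size $\eta$ by a logarithmic factor, a run must collapse or lose stability within polynomially many steps. For two Gaussian modes this gives a critical radius of order $(B/\eta)^{1/6}$, independent of the dimension and tight up to logarithms. In a solvable family, SGD started at an almost exact fit makes one weight exponentially small, whereas the score-function estimator keeps both modes. Smoothing the flow is no remedy: when its Lipschitz constant is small compared with the barrier, every local minimum is collapsed.

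## 1 Introduction

Variational inference (VI) approximates a target density $p$ by minimizing $D_{\rm KL}(q\|p)$ over a tractable family. Normalizing flows make this family rich enough to describe multi-modal targets, yet trained flows often keep a single mode.

Soletskyi, Gabrié and Loureiro [1] studied this failure for the target

$$p=w_\star\,\mathcal N(\mu_\star,I_d)+(1-w_\star)\,\mathcal N(-\mu_\star,I_d),\qquad \mu_\star=Re_1. \tag{1}$$

Their experiments with flows show a critical radius that stays finite as $d$ grows, and that disappears for some seeds when the base distribution is bimodal. They argue that collapse is caused by optimization rather than by a lack of expressivity. Their analysis, however, treats gradient flow on a Gaussian mixture, and leaves open the effect of a finite learning rate.

One feature of flows has no counterpart in that analysis. A mixture initialized near the target stays there, while a flow pre-trained on both modes can lose one during fine-tuning [2]. In this work we study flows directly. Our **main findings** are:

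- A flow that covers two modes cannot have both a small loss and a quiet gradient. We prove this for every target with a barrier, with the optimal constant (Theorem 1).
- Above a critical barrier height, every stable run of SGD is collapsed, whatever the initialization and however the inner layers are trained (Theorem 2). This holds even when the family contains almost exact fits. The threshold is tight up to logarithms (Proposition 5).
- For low-temperature targets, all local minima of the loss over sufficiently smooth flows sit on a single mode (Theorem 3).
- In a solvable family we derive a closed equation for the mode weight. It shows that the choice of gradient estimator alone can decide whether collapse occurs (Theorem 4).

**Related work —** The mixture analysis of [1] was extended to annealing in [3], and collapse of mean-field VI is studied in [4]. Felardos et al. [2] observed collapse from warm starts and pointed to minibatch effects. Isoperimetry shows that a map from a Gaussian to a multi-modal law must have a large Jacobian [5, 6, 7]. Those results concern expressivity. A large Jacobian does not by itself make the gradient noisy, since the path gradient of an exact transport map vanishes. To our knowledge, no earlier result gives a collapse threshold for the training of general flows.

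Several ingredients come from other settings. Reparametrization gradients are known to be noisy near sharp transitions [8], and SGD is known to drift towards regions of low noise [9]. The proof of Theorem 1 uses the weighting of Modica and Mortola [10]. That of Theorem 2 starts from a fluctuation–dissipation identity as in [11]. Theorem 3 uses one step of stochastic localization [12], and is analogous to the absence of stable patterns for reaction–diffusion equations on convex domains [13].

## 2 Mode collapse in normalizing flows

Let $p$ be a positive $C^1$ density on $\mathbb R^d$. A *flow* is a $C^2$ diffeomorphism $T$ of $\mathbb R^d$, and $q$ is the law of $T(z)$. Unless stated otherwise, $z\sim\mathcal N(0,I_d)$. Define

$$h(z)=\log\frac{q(T(z))}{p(T(z))},\qquad \mathcal L=\mathbb E\,h=D_{\rm KL}(q\|p),\qquad \mathcal E=\mathbb E\,h_+ .$$

Since $\mathbb E e^{-h}=1$ and $h_-\le e^{-h-1}$, we have

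$$\mathcal E\le \mathbb E|h|\le \mathcal L+1. \tag{2}$$

We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $\mathcal I=\varphi\circ\Phi^{-1}$.

**Gradient estimators —** Let $T_\theta(z)$ be jointly $C^2$ in $z$ and a scalar parameter $\theta$. Its velocity and score are

$$V=(\partial_\theta T_\theta)\circ T_\theta^{-1},\qquad S=\partial_\theta\log q_\theta .$$

The *path gradient* [14] is $g^{\rm path}=V\cdot\nabla\log(q/p)$, evaluated at a sample of $q$. The *standard* reparametrization gradient is $g^{\rm path}+S$.

We pay particular attention to a trainable base mean $a\in\mathbb R^d$, or equivalently an input bias, so that $T(z)=G(z+a)$. The two estimators of $\nabla_a\mathcal L$ are then

$$g(z)=\nabla h(z)+\lambda z, \tag{3}$$

with $\lambda=0$ for the path gradient and $\lambda=1$ for the standard one.

**Barriers —** A *barrier of height* $H$ is a 1-Lipschitz function $\chi:\mathbb R^d\to[0,1]$ such that

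$$p(0<\chi<1)\le e^{-H}.$$

Our summary statistic is the weight $w=\mathbb E_q\chi$. Mode collapse means that $w$ is close to $0$ or $1$. For the target (1), take $\chi(x)$ to be $x_1+\frac12$ clipped to $[0,1]$. Then $H=\frac12(R-\frac12)^2$ for $R>\frac12$, in every dimension.

**Preliminary calculation —** The following heuristic explains the exponent 3. A flow that covers both modes must map some latent slab, of width $\delta$, across the barrier. We call this slab the *bridge*. On it $h$ is of order $H$, so the bridge adds about $H\delta$ to the loss. A sample falls in it with probability about $\delta$, and then has a gradient of size $H/\delta$. The second moment is thus about $H^2/\delta$, and its product with the loss is $H^3$ for every $\delta$.

At a loss of order one, SGD therefore runs at an effective temperature $\eta H^3/B$, while the reward for keeping a second mode is only of order one. The noise stops when the flow abandons that mode.

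## 3 Variational inference with general flows

We now make this picture rigorous. The proofs are in Appendix A.

### 3.1 A trade-off between accuracy and noise

**Theorem 1.** *Let $\chi$ be a barrier of height $H$, let $0<M\le H$, and suppose $\mathcal E\le M/2$.*

*(a) Take any base with a positive $C^1$ density, and any parameter for which $V$, $S$ and $g^{\rm path}$ are in $L^2(q)$. Let $\dot w=\mathbb E_q[S\chi]$ be the rate of change of the weight. Then*

$$\sqrt{\mathcal E}\,\|g^{\rm path}\|_2\ \ge\ \tfrac43M^{3/2}\Big(|\dot w|-\tfrac12\|S\|_2\sqrt{\mathcal E/M}-\|V\|_2\,e^{(M-H)/2}\Big).$$

*(b) Take the Gaussian base, and suppose $\mathbb E\|\nabla T\|_{\rm op}^2\le\Lambda^2$. Then*

$$\sqrt{\mathcal E}\,\|\nabla h\|_2\ \ge\ \tfrac43M^{3/2}\Big(\mathcal I(w)-2\,\mathcal I(\mathcal E/M)-(\Lambda+1)e^{(M-H)/2}\Big).$$

Let $H\to\infty$ with $\mathcal E=o(H)$, $\Lambda=e^{o(H)}$, and $w$ bounded away from $0$ and $1$. Letting $M/H$ tend slowly to $1$ in (b) gives

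$$\mathcal E\cdot\mathbb E|\nabla h|^2\ \ge\ \big(\tfrac{16}{9}-o(1)\big)\,\mathcal I(w)^2H^3. \tag{4}$$

Some bound on $\Lambda$ is necessary, because an exact transport has $h\equiv0$. The bound used here still allows flows with arbitrarily small loss (Section 4).

The two parts also clarify the role of the base. By (a), a parameter of moderate score and velocity that moves mass between the modes has a noisy gradient. By (b), a Gaussian base with a trainable mean always exposes a covering flow to this noise. A bimodal base, as used in [1], escapes (b), since a rotation can already match the target. It remains subject to (a) whenever the map has to correct the weights.

### 3.2 Stochastic gradient dynamics

Consider flows $T_k(z)=G_k(z+a_k)$ whose base mean is trained by SGD:

$$a_{k+1}=a_k-\frac\eta B\sum_{i=1}^Bg_k(z_{k,i}). \tag{5}$$

Here $g_k$ is either estimator in (3), and the $z_{k,i}$ are fresh independent samples. The flow $G_k$ may be any function of the past. In particular, the other layers may have any architecture and be trained by any method.

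Given $K\ge1$ and $D,\Lambda>0$, call step $k$ *stable* if

$$\mathcal L(T_k)+1\le K,\qquad |a_k-a_0|\le D,\qquad \mathbb E_z\|\nabla T_k\|_{\rm op}^2\le\Lambda^2,\qquad \mathbb E_z|g_k|^4\le\Lambda^4 .$$

**Theorem 2.** *For every $\varepsilon\in(0,\frac12)$ there is a constant $C$, depending only on $\varepsilon$, with the following property. Let $\chi$ be a barrier of height $H\ge CK$, let $\Lambda\le e^{H/8}$, and suppose*

$$\frac{\eta H^3}{B}\ \ge\ C\,DK^2\sqrt{\log H}. \tag{6}$$

*Let $n\ge D/\eta+C(BK\Lambda^2/H^3)^2$. Then, with probability at least $1-\varepsilon$, one of the following holds:*

1. *Some step $k<n$ is not stable.*
2. *For all but at most $\varepsilon n$ of the steps $k<n$, we have $\min(w_k,1-w_k)<\varepsilon$.*

For the target (1), with $D$, $K$ and $\varepsilon$ fixed, condition (6) holds above a radius

$$R_c\asymp(B/\eta)^{1/6},$$

up to a logarithmic factor. The dimension enters the theorem only through $\Lambda$. The bound on $a_k$ cannot be dropped at this level of generality, because $G_k$ would be free to undo every shift.

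Collapsed runs can be stable for far longer than the theorem requires. Take the target (1) with $R$ large, $G_k=\mathrm{id}$, $a_0=\mu_\star$, $\lambda=0$ and $\eta\le1$. Then

$$g(z)=a-\mu_\star\tanh\big(\mu_\star\cdot(z+a)+b\big),\qquad b=\tfrac12\operatorname{logit}w_\star .$$

As long as all samples satisfy $z_1\ge-R/2$, the iterates stay within distance $1$ of $\mu_\star$. This fails within $n$ steps with probability at most $nBe^{-R^2/8}$.

### 3.3 Local minima with wide bridges

By (4), one can reduce the noise by accepting a wide bridge and a large loss, for instance by limiting the Lipschitz constant. The next result shows that such a flow is not a local minimum.

Fix $d$ and a smooth potential $U$ with $\|\nabla^2U\|_{\rm op}\le1$. Assume that $U$ has finitely many critical points, all nondegenerate, and that $\liminf_{|x|\to\infty}|\nabla U(x)|>0$. Assume also that $p_\beta\propto e^{-\beta U}$ is normalizable for large $\beta$. Its energy barriers are of order $\beta$.

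**Theorem 3.** *Let $\beta\to\infty$ and $\Lambda_\beta=o(\beta)$. Let $T_\beta$ have finite loss and be a local minimizer of the loss among $\Lambda_\beta$-Lipschitz flows, in the $L^2$ distance under the base. Then every subsequence has a further subsequence along which $q_\beta$ converges weakly to a point mass at one local minimum of $U$.*

This statement concerns only the landscape, so it applies to any optimizer that reaches a local minimum.

## 4 An exactly solvable family

Theorem 2 leaves two outcomes open. We now give a family in which SGD provably collapses from an almost exact fit. The proofs are in Appendix B.

**Setup —** Take the target (1) and fix $\sigma>0$. For $\xi\in\mathbb R$, set

$$w=\Phi(\xi),\qquad c=\frac{3\sigma\varphi(\xi)}{R^3},\qquad \delta=2Rc,\qquad u(x)=\Phi(x+R)-\Phi(x-R).$$

For large $R$, define a density on the line by

$$q_\xi(x)=(1-\delta)\big[w\,\varphi(x-R)+(1-w)\,\varphi(x+R)\big]+c\,u(x).$$

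This is the mixture of [1] with correct means and a trainable weight, plus a thin bridge whose size is set by $\sigma$. Its weight in the sense of Section 2 is $\Phi(\xi)+o(1)$.

Let $Q_\xi$ be the distribution function of $q_\xi$. The flow $T_\xi$ applies $Q_\xi^{-1}\circ\Phi$ to the first coordinate and leaves the others unchanged. As $R\to\infty$, its loss tends to

$$\mathcal L_\infty(\xi)=w\log\frac w{w_\star}+(1-w)\log\frac{1-w}{1-w_\star}+\sigma\varphi(\xi).$$

We run SGD on $\xi$, starting from $\xi_\star=\Phi^{-1}(w_\star)$. The initial loss $\sigma\varphi(\xi_\star)$ can be made as small as we like.

**Theorem 4.** *Let $R\to\infty$, $\eta\to0$ and $\eta R^6/B\to\kappa\in(0,\infty)$. Set*

$$\Theta=\frac{2\kappa}{9\sigma},\qquad \Sigma=\sigma+\frac\Theta2\ \ge\ \frac23\sqrt\kappa .$$

*(i) With the standard or the path gradient, $\xi_{\lfloor t/\eta\rfloor}$ converges in law to the solution of*

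$$d\xi=-\mathcal L_\infty'(\xi)\,dt+\sqrt{\Theta\varphi(\xi)}\,dW_t, \tag{7}$$

*where $W$ is a Brownian motion. As $t\to\infty$, the law of this solution tends to the density*

$$\pi(\xi)\propto\exp\Big\{\frac1\Theta\Big(\Sigma\xi^2-2\int_0^\xi\big[\operatorname{logit}\Phi(y)-\operatorname{logit}w_\star\big]dy\Big)\Big\}. \tag{8}$$

*(ii) As $\Sigma\to\infty$, in probability under $\pi$,*

$$\min(w,1-w)=e^{-(2+o(1))\Sigma^2}.$$

*In particular, as $\kappa\to\infty$ the smaller weight is at most $e^{-(8/9-o(1))\kappa}$, uniformly in $\sigma$.*

*(iii) With the score-function estimator $S\log(q/p)$, the limit is instead $\dot\xi=-\mathcal L_\infty'(\xi)$. Its loss never exceeds $\sigma\varphi(\xi_\star)$.*

**Results —** All three estimators are unbiased, and they are run on the same family with the same step and batch sizes. For small $\sigma$, the reparametrization estimators lose a mode and the score-function estimator keeps both.

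The two terms of $\Sigma$ correspond to the two mechanisms of Section 3. The term $\sigma$ is the energy of the bridge, and $\Theta/2$ is its noise. Their product is fixed, so no width makes both small. For $w_\star=\frac12$, the second derivative of $\log\pi$ at $0$ is $\frac2\Theta(\Sigma-\sqrt{8/\pi})$. It is positive for every $\sigma$ exactly when $\kappa>18/\pi$. The correct weight is therefore a local *minimum* of the stationary density, for every bridge width, beyond

$$R_c=\Big(\frac{18B}{\pi\eta}\Big)^{1/6}.$$

The same family shows that the general results are tight.

**Proposition 5.** *Let $G=T_{\xi_\star}$.*

*(i) The flow $G$ is $O(R^3)$-Lipschitz and attains asymptotic equality in (4).*

*(ii) Fix $\sigma$ small enough. Run (5) with $G_k=G$, $a_0=0$, $\lambda=0$ and $\eta\le1$. For large $R$, with probability at least $1-2n\exp(-c_0B/(\eta R^6))$, the first $n$ steps are stable with $K=2$, $D=1$ and $\Lambda=O(R^4)$, and $w_k$ stays bounded away from $0$ and $1$. Here $c_0>0$ depends only on $\sigma$ and $w_\star$.*

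## 5 Conclusion

A flow with a Gaussian base joins distant modes by a bridge. A wide bridge is unstable in the loss landscape, and a narrow one is unstable under the noise of the reparametrization gradient. The resulting critical separation does not depend on the dimension, and it persists when the family contains almost exact fits. This supports the view of [1] that collapse is an effect of optimization, through a mechanism that a mixture with explicit weights does not have.

Our results have limits. Theorem 2 concerns constant-step SGD on the base mean and does not cover Adam or clipping there. It also does not exclude runs that recover coverage between loss spikes. Finally, we do not claim to predict the radius near $3$ found in [1] with Adam from an uninformed start. With their values of $B$ and $\eta$, the formula of Section 4 gives about $9.5$. Our threshold marks the point beyond which even a good initialization stops helping.

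# Appendix

## A Proofs for general flows

### A.1 Recap of Gaussian tools

The function $\mathcal I$ is concave, symmetric about $\frac12$, zero at $0$, and bounded by $\frac12$. Hence it is subadditive, and $|\mathcal I(x)-\mathcal I(y)|\le\mathcal I(|x-y|)$.

Bobkov's inequality [15] implies that, for every locally Lipschitz $f:\mathbb R^d\to[0,1]$,

$$\mathcal I(\mathbb Ef)\le\mathbb E\,\mathcal I(f)+\mathbb E|\nabla f|. \tag{9}$$

For $h\in C^1$ with $\nabla h\in L^2$, we also use the Poincaré inequality $\operatorname{Var}h\le\mathbb E|\nabla h|^2$ and the integration by parts formulas

$$\mathbb E\nabla h=\mathbb E[zh],\qquad \mathbb E[z\cdot\nabla h]=\mathbb E[(|z|^2-d)h].$$

### A.2 Proof of Theorem 1

Let $\psi(s)=1-\min(1,s_+/M)^{3/2}$. This function is Lipschitz, vanishes for $s\ge M$, and satisfies

$$0\le1-\psi(s)\le\min(1,s_+/M),\qquad |\psi'(s)|\le\tfrac32M^{-3/2}\sqrt{s_+}. \tag{10}$$

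Put $\ell=\log(q/p)$ and $\Omega=\{0<\chi<1,\ \ell<M\}$. On $\Omega$ we have $q\le e^Mp$, so

$$q(\Omega)\le e^{M-H}. \tag{11}$$

Since $\nabla\chi=0$ almost everywhere on $\{\chi\in\{0,1\}\}$, we have $\psi(\ell)|\nabla\chi|\le\mathbf 1_\Omega$ almost everywhere.

*Part (a).* The continuity equation reads $qS=-\nabla\cdot(qV)$. Thus $\mathbb E_q[Sf]=\mathbb E_q[V\cdot\nabla f]$ for every bounded locally Lipschitz $f$ with $V\cdot\nabla f\in L^1(q)$. To justify this, insert a cutoff at a large radius and use $V,S\in L^1(q)$. In particular, $\mathbb E_qS=0$.

Taking $f=(\chi-\frac12)\psi(\ell)$ gives

$$\dot w=\mathbb E_q\big[S(\chi-\tfrac12)(1-\psi(\ell))\big]+\mathbb E_q\big[\psi(\ell)V\cdot\nabla\chi\big]+\mathbb E_q\big[(\chi-\tfrac12)\psi'(\ell)g^{\rm path}\big].$$

By Cauchy–Schwarz, (10) and (11), the three terms are bounded in absolute value by

$$\tfrac12\|S\|_2\sqrt{\mathcal E/M},\qquad \|V\|_2e^{(M-H)/2},\qquad \tfrac34M^{-3/2}\sqrt{\mathcal E}\,\|g^{\rm path}\|_2 .$$

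Rearranging proves (a).

*Part (b).* Define

$$f_+=(\chi\circ T)\,\psi(h),\qquad f_-=(1-\chi\circ T)\,\psi(h),$$

and let $\rho=\mathcal E/M\le\frac12$. By (10), $\mathbb Ef_+$ is within $\rho$ of $w$, and $\mathbb Ef_-$ is within $\rho$ of $1-w$. Hence

$$\mathcal I(\mathbb Ef_+)+\mathcal I(\mathbb Ef_-)\ge2\mathcal I(w)-2\mathcal I(\rho).$$

Outside $T^{-1}(\Omega)$, one of $f_\pm$ is zero and the other equals $\psi(h)$. Symmetry of $\mathcal I$, Jensen's inequality and (11) give

$$\mathbb E[\mathcal I(f_+)+\mathcal I(f_-)]\le\mathcal I(\rho)+e^{M-H}.$$

Finally, almost everywhere,

$$|\nabla f_+|+|\nabla f_-|\le|\psi'(h)||\nabla h|+2\|\nabla T\|_{\rm op}\mathbf 1_{T^{-1}(\Omega)}.$$

The right side has expectation at most $\frac32M^{-3/2}\sqrt{\mathcal E}\|\nabla h\|_2+2\Lambda e^{(M-H)/2}$. Adding (9) for $f_+$ and $f_-$ yields

$$2\mathcal I(w)\le3\mathcal I(\rho)+(2\Lambda+1)e^{(M-H)/2}+\tfrac32M^{-3/2}\sqrt{\mathcal E}\|\nabla h\|_2,$$

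which implies (b). ∎

### A.3 Proof of Theorem 2

**Two moment bounds —** Consider a stable step and write $F=\mathbb E_z|\nabla h|^2$, which is finite. By (2) and the Poincaré inequality, $\|h\|_1\le K$ and $\|h\|_2\le\sqrt F+K$. We claim that, for $y\ge17$,

$$\sqrt F\le yK\ \Longrightarrow\ |\mathbb E g|\le6K\sqrt{\log y}, \tag{12}$$

$$\sqrt F\ge17K\ \Longrightarrow\ \mathbb E|g|^2\ge F/2. \tag{13}$$

For (12), let $v$ be a unit vector and $Z=v\cdot z$, so that $v\cdot\mathbb Eg=\mathbb E[Zh]$. We have $\|Z\mathbf 1_{|Z|>t}\|_2\le2e^{-t^2/8}$ and $\|h\|_2\le2yK$. Therefore

$$|\mathbb E[Zh]|\le tK+4yKe^{-t^2/8}.$$

Choosing $t=\sqrt{8\log y}$ proves (12).

For (13), only $\lambda=1$ needs an argument. Projecting orthogonally to the vector field $z$ in $L^2$ gives

$$\mathbb E|\nabla h+z|^2\ge F-\frac1d\big(\mathbb E[(|z|^2-d)h]\big)^2 .$$

Now $\mathbb E(|z|^2-d)^4=12d^2+48d\le60d^2$, and $\|h\|_{4/3}^2\le\|h\|_1\|h\|_2$. By Hölder's inequality, the subtracted term is at most $8K(\sqrt F+K)$. This is at most $F/2$ when $\sqrt F\ge17K$.

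**Drift of the base mean —** Call a step *covering* if $w_k\in[\varepsilon,1-\varepsilon]$. Apply Theorem 1(b) with $M=H/2$. For $C$ large, its two error terms sum to at most $\mathcal I(\varepsilon)/2$. Every stable covering step therefore has

$$F_k\ge F_*:=\frac{\mathcal I(\varepsilon)^2H^3}{18K}.$$

Let $y_*=\sqrt{F_*}/K$. For $C$ large we have $17\le y_*\le H^{3/2}$, and (6) gives

$$12DK\sqrt{\log y_*}\le\frac{\varepsilon^2\eta F_*}{8B}. \tag{14}$$

Let $X_k=|a_k-a_0|^2$, and let $\bar g_k$ be the batch average in (5). Given the past, its second moment is at least $\mathbb E_z|g_k|^2/B$. At a stable step, therefore,

$$\mathbb E[X_{k+1}-X_k\mid\text{past}]\ge\frac{\eta^2}B\,\mathbb E_z|g_k|^2-2\eta D\,|\mathbb E_zg_k| .$$

Put $\alpha=\eta^2F_*/(4B)$. There are two cases.

- If $F_k\ge F_*$, then (14) also holds with $F_k$ and $\sqrt{F_k}/K$ in place of $F_*$ and $y_*$, because $\sqrt{\log y}/y^2$ decreases on $[17,\infty)$. By (12) and (13), the drift is at least $\alpha$.
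- If $F_k<F_*$, then (12) and (14) show that the drift is at least $-\varepsilon^2\alpha/2$.

**Counting covering steps —** Let $\tau$ be the minimum of $n$ and the first unstable step. Let $N$ be the number of covering steps $k<\tau$. Summing the drifts gives

$$\mathbb EX_\tau\ge\alpha\big(\mathbb EN-\varepsilon^2n/2\big).$$

On the other hand, $X_\tau\le2D^2+2\eta^2\max_{k<\tau}|\bar g_k|^2$, and

$$\mathbb E\max_{k<\tau}|\bar g_k|^2\le\Big(\sum_{k<n}\mathbb E\big[\mathbf 1_{k<\tau}|\bar g_k|^4\big]\Big)^{1/2}\le\Lambda^2\sqrt n .$$

Combining these bounds,

$$\mathbb EN\le\frac{\varepsilon^2n}2+\frac{2D^2}\alpha+\frac{8B\Lambda^2\sqrt n}{F_*}.$$

By (14), $\varepsilon^2\alpha\ge24\eta D$. Since $n\ge D/\eta$, the second term is at most $\varepsilon^2n/4$. For $C$ large the third term is also at most $\varepsilon^2n/4$, since $n\ge C(BK\Lambda^2/H^3)^2$.

Markov's inequality now gives $\mathbb P(N\ge\varepsilon n)\le\varepsilon$. If both alternatives of the theorem fail, then $\tau=n$ and $N>\varepsilon n$. ∎

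### A.4 Proof of Theorem 3

Fix $\beta$ and drop it from the notation. Let $\Psi_t$ be the flow map of $\dot x=-\nabla U(x)$, which is $e^t$-Lipschitz. Then

$$T_{t,a}(z)=\Psi_t\big(T(e^{-t}z+a)\big)$$

is again a $\Lambda$-Lipschitz flow.

Draw $a\sim\mathcal N(0,(1-e^{-2t})I_d)$, so that $e^{-t}z+a$ is standard Gaussian. Up to a constant, $\mathcal L(T)=\mathbb E[\beta U(T)-\log|\det\nabla T|]$. Both terms are integrable, since $T$ is Lipschitz and has finite loss. Thus, as $t\downarrow0$,

$$\mathbb E_a\mathcal L(T_{t,a})=\mathcal L(\Psi_t\circ T)+td=\mathcal L(T)+t\big(d+\mathbb E_q\Delta U-\beta\,\mathbb E_q|\nabla U|^2\big)+o(t).$$

The event $|a|\le t^{1/4}$ has probability $1-o(t)$. On it, $T_{t,a}\to T$ in $L^2$ uniformly in $a$. Local minimality and $\mathcal L\ge0$ give $\mathbb E_a\mathcal L(T_{t,a})\ge(1-o(t))\mathcal L(T)$. Since $\Delta U\le d$, we obtain

$$\mathbb E_q|\nabla U|^2\le2d/\beta .$$

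For each $r>0$, the mass at distance at least $r$ from all critical points is therefore at most $C_r/\beta$.

Choose $r$ smaller than a third of the distance between any two critical points. For a critical point $x_*$, let $f$ be a $1/r$-Lipschitz function with values in $[0,1]$, equal to $1$ within distance $r$ of $x_*$ and to $0$ beyond distance $2r$. Applying (9) to $f\circ T$ gives

$$\mathcal I(\mathbb E_qf)\le(1+\Lambda/r)\,C_r/\beta\longrightarrow0 .$$

Along a subsequence, each critical point thus receives limiting mass $0$ or $1$. These masses sum to $1$, so $q\to\delta_{x_*}$ for one critical point $x_*$.

Finally, comparing $T$ with its output translates gives $\mathbb E_q\nabla^2U\succeq0$. In the limit $\nabla^2U(x_*)\succeq0$, and nondegeneracy makes $x_*$ a local minimum. ∎

## B Proofs for the solvable family

### B.1 Estimates on the bridge

Only the first coordinate matters. Write

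$$p_w=w\,\varphi(\cdot-R)+(1-w)\,\varphi(\cdot+R),\qquad r=\log(q_\xi/p_{w_\star}),\qquad s=R-|x|,$$

and abbreviate $q=q_\xi$, $Q=Q_\xi$. All estimates hold as $R\to\infty$, uniformly for $\xi$ in compact sets. Note that $p_w\asymp\varphi(s)$.

1. **Everywhere**, $|S|\le C$ and $|r'|\le2R$. The first bound holds because the three coefficients of $q$ have bounded logarithmic derivatives in $\xi$. For the second, $q$ and $p_{w_\star}$ are Gaussian location mixtures over $[-R,R]$, so their logarithmic derivatives lie in $[-x-R,-x+R]$.
2. **For $|x|\le R$**, we have $c/3\le q\le1$. Hence $r=s^2/2+O(\log R)$.
3. **For $|x|\ge R$**, both $u$ and $\min(Q,1-Q)$ are at most $\Phi(s)\le2\varphi(s)$. Hence $q\asymp\varphi(s)$ and $r=O(1)$. When $w=w_\star$, we have $r=O(\delta)$.
4. **On $J=\{s\ge\log R\}$**, the Gaussian tails are smaller than any power of $1/R$. Hence $q=c(1+o(1))$, $q'/q=o(1)$, $Q=1-w+o(1)$ and $-\partial_\xi Q=\varphi(\xi)+o(1)$.

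**The loss and its derivative —** Split

$$r=\log(p_w/p_{w_\star})+\log(1-\delta+cu/p_w).$$

The first term is bounded. It tends uniformly to $\log\frac w{w_\star}$ on $x\ge1$, and to $\log\frac{1-w}{1-w_\star}$ on $x\le-1$. The second has absolute value at most $2\delta+cu/p_w$, so its integral against $\varphi(\cdot\mp R)$ is $O(\delta)$.

By estimates 2 and 3, $c\int ur=(1+o(1))\,cR^3/3\to\sigma\varphi(\xi)$. Now $\mathcal L=\int qr$ and $\mathcal L'=\int(\partial_\xi q)\,r$, where $\partial_\xi$ acts only on the three coefficients of $q$. It follows that

$$\mathcal L\to\mathcal L_\infty,\qquad \mathcal L'\to\mathcal L_\infty'=\varphi(\xi)\big(\operatorname{logit}w-\operatorname{logit}w_\star-\sigma\xi\big). \tag{15}$$

**The noise —** Let $A$ be either $-\partial_\xi Q$ or $\mathcal I(Q)$. In the first case $A/q$ is the velocity $V$, and $Ar'/q$ is the path gradient in $\xi$. In the second case $A/q$ is the slope of the flow, and $Ar'/q=\partial_1h$.

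In both cases $|A|\le C$. For $|x|\ge R$, estimates 1 and 3 give $|A|\le C\varphi(s)$. Therefore

$$|A|/q\le CR^3\ \text{ everywhere},\qquad |A|/q\le C\ \text{ for }|x|\ge R. \tag{16}$$

On $J$ we have $A=\varphi(\xi)+o(1)$ and $r'=x-R\tanh(Rx+b)+o(1)$, where $b=\frac12\operatorname{logit}w_\star$. Rescaling $x$ by $R$ and using dominated convergence gives $\int_Jr'^2\sim\frac23R^3$.

In the integral of $A^2r'^2/q$, the region $0\le s\le\log R$ contributes $O(R^5\log R)$, and the region $s\le0$ contributes $O(R^2)$. Thus

$$\mathbb E_q\Big(\frac{Ar'}q\Big)^2\sim\frac{\varphi(\xi)^2}{c}\cdot\frac{2R^3}3=\frac{2R^6\varphi(\xi)}{9\sigma},\qquad \sup\Big|\frac{Ar'}q\Big|\le CR^4. \tag{17}$$

### B.2 Proof of Theorem 4

We use the diffusion approximation theorem [16] in the following form. Suppose that the increments $\Delta$ of a family of Markov chains with a fixed starting point satisfy, locally uniformly in the current state,

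$$\eta^{-1}\mathbb E\Delta\to m,\qquad \eta^{-1}\mathbb E\Delta^2\to v^2,\qquad \eta^{-1}\mathbb E\Delta^4\to0,$$

where $m$ and $v$ are bounded and Lipschitz. Then the chains, with time step $\eta$, converge in law to the solution of $d\xi=m\,dt+v\,dW$.

*Part (i).* Both estimators have mean $\mathcal L'$, and they differ by the bounded term $S$. By (15) and (17), the first two limits hold with $m=-\mathcal L_\infty'$ and $v^2=\Theta\varphi$. A single sample has fourth moment $O(R^{14})$, so

$$\eta^{-1}\mathbb E\Delta^4\le C\eta^3\Big(1+\frac{R^{12}}{B^2}+\frac{R^{14}}{B^3}\Big)=O(\eta+R^{-4}).$$

This proves (7).

The limiting diffusion has scale density $\exp(-\int_0^\xi2m/v^2)$. Its speed density is $v^{-2}\exp(\int_0^\xi2m/v^2)$, which is proportional to (8). We have

$$\operatorname{logit}\Phi(\xi)=\tfrac12\xi|\xi|+O(\log(2+|\xi|)). \tag{18}$$

So the scale density has infinite integral at both ends, and the speed density is integrable. The diffusion is therefore positive recurrent, and its law converges to $\pi$.

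*Part (ii).* Substitute $\xi=\Sigma y$. By (18), the exponent in (8) equals

$$\frac{\Sigma^3}\Theta\Big(y^2-\frac{|y|^3}3+o(1)(1+y^2)\Big),$$

where the $o(1)$ is uniform in $y$. Since $\Sigma^3/\Theta\ge\Sigma^2/2\to\infty$, Laplace's method gives $|y|\to2$ in probability. Hence $\Phi(-|\xi|)=e^{-(2+o(1))\Sigma^2}$. The last claim follows from $\Sigma^2\ge4\kappa/9$.

*Part (iii).* The estimator $Sr$ has mean $\mathcal L'$ and is bounded by $CR^2$. The three limits therefore hold with $v=0$. The loss $\mathcal L_\infty$ does not increase along its gradient flow. ∎

### B.3 Proof of Proposition 5

*Part (i).* The Lipschitz bound is (16). When $w=w_\star$ we have $r\ge\log(1-\delta)$, so $\mathcal E=\mathcal L+O(\delta)\to\sigma\varphi(\xi_\star)$. By (17),

$$\mathcal E\cdot\mathbb E|\nabla h|^2\sim\tfrac29R^6\varphi(\xi_\star)^2\sim\tfrac{16}9\,\mathcal I(w_\star)^2H^3 .$$

*Part (ii).* Let $\tilde r=r\circ Q^{-1}\circ\Phi$. With base mean $a$,

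$$h(z)=\tilde r(z_1+a_1)+a\cdot z+\tfrac12|a|^2,\qquad g(z)=a+\tilde r'(z_1+a_1)\,e_1 .$$

Thus $a_k=\zeta_ke_1$ for a scalar $\zeta_k$. The loss is $\zeta^2/2+P(\zeta)$, where $P(\zeta)=\mathbb E\,\tilde r(z_1+\zeta)$.

The latent preimage $Y$ of $[-R,R]$ lies in a bounded interval that depends only on $w_\star$. For $y\in Y$, both $\varphi(y-\zeta)$ and $|\varphi'(y-\zeta)|$ are at most $C_\star\varphi(y)$, uniformly in $\zeta$, where $C_\star$ depends only on $w_\star$. Outside $Y$ we have $\tilde r=O(\delta)$ and $\tilde r'=O(R)$. Together with (15) and (17), this gives, uniformly in $\zeta$,

$$|P|,\,|P'|\le C_\star\sigma+o(1),\qquad \mathbb E\,\tilde r'(z_1+\zeta)^2\le CR^6,\qquad |\tilde r'|\le CR^4 .$$

Fix $\sigma$ so that the first bound is at most $\frac14$ for large $R$.

Let $\kappa=\eta R^6/B$ and $t=c_1/\kappa$, with $c_1$ a small constant. Each centered sample contributes $O(R^{-2})$ to $t\zeta_{k+1}$. We may therefore use $\mathbb Ee^X\le e^{\mathbb EX^2}$, valid for centered $X$ with $|X|\le1$, to obtain

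$$\mathbb E\big[e^{\pm t\zeta_{k+1}}\mid\zeta_k\big]\le\exp\big(\pm(1-\eta)t\zeta_k+\eta(t/4+Ct^2\kappa)\big).$$

Jensen's inequality and induction give $\log\mathbb Ee^{\pm t\zeta_k}\le t/4+Ct^2\kappa$, which is at most $t/2$ for $c_1$ small. Hence $\mathbb P(|\zeta_k|>1)\le2e^{-t/2}$, and a union bound over $k<n$ gives the stated probability.

While $|\zeta_k|\le1$, the loss is at most $\frac34$, we have $|g_k|\le CR^4$, and $w_k=\Phi(\xi_\star+\zeta_k)+o(1)$. These steps are stable, and their weights are bounded away from $0$ and $1$. ∎
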